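# A Robust Ranking for Proactive Transfers to a Shared ICU

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grand-Clément, Chan, Goyal and Escobar (2020) compute robust policies for transferring a single patient to the Intensive Care Unit (ICU) when the transition matrix lies in a factor matrix uncertainty set. They then use the worst-case matrices of this patient as candidates for the worst case of a hospital. We ask whether the single-patient problem determines the max-min value of a hospital whose patients share one unknown matrix and compete for beds. We show that it does in a large hospital, under an indexability condition that holds whenever a transfer would be harmless if beds were free. The mean ICU stay may depend on the severity score, and patients who crash also use beds. Applying a single-patient policy to everyone can be suboptimal by a constant per patient. In contrast, a fixed ranking of the scores by a robust Whittle index asymptotically matches the worst-case reward of a hospital that is told the true matrix. With a per-period budget of bed time, we prove a sharp guarantee at finite size, and the long-run gap is exponentially small for all but finitely many normalized budgets. With $n$ scores, an asymptotically worst matrix for the hospital is always among $n+2$ single-patient worst cases. Asymptotic max-min optimality also holds for a model of bed occupancy with general length-of-stay distributions.

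## 1 Introduction.

A proactive transfer to the ICU may prevent a patient from deteriorating, but it takes a bed that another patient could use. Grand-Clément et al. (2020) study this decision when the dynamics of the severity scores are uncertain. They approximate the hospital by a Markov Decision Process (MDP) for one patient, and show that an optimal robust policy is a threshold policy that transfers at least as often as the nominal one. The link with the hospital is made in two ways. For a known matrix, the single-patient MDP is a Lagrangian relaxation of a multi-patient MDP. For an uncertain matrix, the single-patient worst cases are fed into a simulation.

Neither link says what a hospital can guarantee. The unknown matrix governs both the outcome of each patient and the demand for beds, so a matrix that is mild for one patient can be the worst one for the hospital. Our goal is to find the max-min value of the hospital, a policy that achieves it, and a matrix that certifies it. Our contributions are the following.

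**A robust index.** We charge a single patient for each period of ICU care, and define the index of a score as the highest price at which a robust decision-maker still transfers the patient. We give two interpretable conditions under which this index is well defined. One of them allows arbitrary mean ICU stays.

**Max-min optimality of a fixed ranking.** Let $\Phi(m)$ be the robust Lagrangian bound for a budget of $m$ bed-periods per period. We prove that admitting patients in order of index earns at least $\mathbb E[\Phi(\Gamma)]$ under every matrix in the uncertainty set, where $\Gamma$ is a gamma variable with mean $m$. Under one explicit matrix, no policy earns more than $\Phi(m)$ in the long run. The ranking does not depend on the arrival rates or on the budget, and the policy estimates nothing. We then transfer the result to a large ICU with a given number of beds.

**Worst-case matrices for the hospital.** The certifying matrix is a single-patient worst case at a suitable price. Only $n+2$ prices need to be tried, and the list is the same for all arrival rates and budgets.

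**Sharpness.** The finite-size bound cannot be improved. Moreover, the property of factor matrix uncertainty sets that we use is necessary for the index policy to be asymptotically max-min optimal for all rewards.

Section 2 describes the hospital and Section 3 the single-patient problem. Section 4 contains the main results, and Section 5 gives examples.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The $i$-th row of a matrix $T$ is $T_i$, and $\mathrm{Poi}(x)$ is a Poisson variable with mean $x$.

### 1.1 Related work.

**Proactive service.** Hu, Chan and Dong (2022) derive an index rule for proactive service with two customer classes and known rates. The closest performance guarantee is due to Gocmen, Lykouris, Sinha and Weng (2025). They serve identical-size jobs whose states follow a known Markov chain, and obtain a gap of order $\sqrt N$ at system size $N$, independent of the number of states. Their index uses a capacity price computed from the arrival rate and the transition probabilities. Xiong et al. (2025) study a finite-horizon problem in which each arm is pulled at most once, also with known dynamics. In our model the dynamics are unknown, admissions differ in size, and a patient who is not treated may later use more capacity.

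**Index policies.** The index goes back to Whittle (1988), and the relaxation to Whittle and to Adelman and Mersereau (2008). For general restless bandits with known dynamics, asymptotic optimality of the index policy is proved under a global attractor condition (Weber and Weiss 1990, Verloop 2016). Gast, Gaujal and Yan (2023) obtain exponential rates in non-degenerate cases. We need no attractor condition. Robust Gittins indices are studied by Caro and Das Gupta (2022), who show that the resulting policy need not be optimal, and by Cohen and Treetanthiploet (2022). Killian et al. (2022) treat robust restless bandits by reinforcement learning. We know of no earlier max-min optimality result for a restless index policy when all arms share one uncertain matrix.

**Robust MDPs.** Factor matrix uncertainty sets are due to Goh et al. (2018) and Goyal and Grand-Clément (2023). Grand-Clément, Si and Wang (2024) identify simultaneous solvability as the reason they are tractable, and show that for one MDP they are equivalent to their rectangular extensions. Ma, Chen, Zhou and Huang (2025) show that robust constrained MDPs can have a duality gap. Such a gap occurs here for policies that treat patients independently, and the ranking closes it.

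**Ideas used in the proofs.** Accounting for rewards one index level at a time is in the spirit of Weber (1992). Writing a randomized stopping time as a mixture of ordinary ones is standard. The constant $\gamma_K$ below is the correlation gap of a uniform matroid (Yan 2011).

## 2 Hospital model and transfer policies.

### 2.1 Model dynamics.

**Patients.** A patient in the ward has a severity score $i\in[n]$. If not transferred, the patient moves in the next period to another score or to one of three exit states: crash ($CR$), recovery ($RL$) or death ($D$). Patients move independently according to a common matrix $T\in\mathbb R_+^{n\times(n+3)}$.

Let $\mathbb S=[n]\cup\{CR\}$. In each period $t=1,\dots,H$, independent $\mathrm{Poi}(a_i)$ numbers of patients arrive in the states $i\in\mathbb S$. Arrivals in $CR$ are direct admits. We write $|a|=\sum_i a_i$. The hospital starts empty and runs until every patient has left.

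**Uncertainty.** The matrix $T$ is fixed but unknown, and belongs to a factor matrix uncertainty set
$$
\mathcal U=\Big\{T \;\Big|\; T_i=\sum_{\ell=1}^r u_i^\ell w_\ell\ \ \forall i\in[n],\quad w_\ell\in\mathcal W^\ell\ \ \forall \ell\in[r]\Big\}.
$$
Here each $u_i$ is a fixed probability vector, and each $\mathcal W^\ell$ is a compact convex set of probability vectors. This includes the rectangular sets, in which the rows are chosen independently. We assume that every row of every $T\in\mathcal U$ puts mass at least $\theta>0$ on the exit states.

**Rewards and bed time.** Waiting one period at score $i$ earns $h_i$. Leaving the ward from state $i$, by transfer or through an exit state, earns $g_i$. An admission to the ICU from $i\in\mathbb S$ uses $b_i$ bed-periods on average, with $b_i>0$ for $i\in[n]$ and $b_{CR}\ge0$. We set $b_{RL}=b_D=0$ and $b_{\max}=\max_i b_i$. Rewards are not discounted. A discount factor applied to each patient's stay can be represented by one more exit state with reward zero.

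### 2.2 Transfer policies.

In each period, a policy $\pi$ observes the history and assigns an admission probability $\pi_q$ to each patient $q$ present. It must set $\pi_q=1$ for patients in $CR$. If $i(q)$ is the state of patient $q$, the bed time committed in period $t$ is
$$W_t=\sum_q b_{i(q)}\,\pi_q .$$
The ICU has a budget of $m$ bed-periods per period, and each unit of overflow costs $\bar\mu>0$. This cost represents demand-driven discharges. The objective is
$$
J_H(\pi,T)=\frac1H\,\mathbb E\Big[\text{total reward of all patients}-\bar\mu\sum_{t\ge1}(W_t-m)^+\Big].
$$

Grand-Clément et al. (2020, Appendix C) impose the constraint $\sum_q\pi_q\le m$ on proactive transfers. This corresponds to $b_i=1$ on $[n]$, $b_{CR}=0$ and $\bar\mu$ large, in which case the policy we propose never overflows. In Section 4.3 we replace the budget by the number of occupied beds.

### 2.3 Challenges.

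The joint transition kernel of the patients is a polynomial in $T$. The hospital is therefore not a rectangular robust MDP, even when $\mathcal U$ is rectangular. In addition, the robust value of a patient is not convex in the price of a bed, so the usual duality argument for index policies is unavailable. Example 5.1 exhibits this failure.

## 3 A single-patient model with a price for beds.

### 3.1 Robust MDP.

Fix a price $\mu\in[0,\bar\mu]$ per bed-period. Set $V_\mu(e)=g_e-\mu b_e$ on exit states, and for $i\in[n]$ let
$$
V_\mu(i)=\max\{g_i-\mu b_i,\;Q_\mu(i)\},\qquad Q_\mu(i)=h_i+\min_{T\in\mathcal U}T_iV_\mu. \tag{3.1}
$$
The right-hand side is a monotone contraction of modulus $1-\theta$ in the ward coordinates. Hence (3.1) has a unique solution, and $V_\mu,Q_\mu$ are continuous and non-increasing in $\mu$. We write $V^T_\mu,Q^T_\mu$ for the solution when $\mathcal U$ is replaced by $\{T\}$.

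The factor structure enters only through the following known fact (Goyal and Grand-Clément 2023).

**Lemma 3.1.** *For each $\mu$, a single matrix $T^\mu\in\mathcal U$ attains all $n$ minima in (3.1). Moreover $V_\mu\le V^T_\mu$ and $Q_\mu\le Q_\mu^T$ for all $T\in\mathcal U$, with equality for $T=T^\mu$.*

*Proof.* Choose each $w_\ell\in\mathcal W^\ell$ to minimize $w_\ell^\top V_\mu$. Since $u_i^\ell\ge0$, the resulting matrix attains all the minima, so $V_\mu$ solves its Bellman equation. For any $T\in\mathcal U$, the robust operator lies below the operator of $T$, and the inequalities follow by monotonicity. ∎

### 3.2 Indexability.

Let $\mathcal I_i=\{\mu\in[0,\bar\mu]\mid g_i-\mu b_i\ge Q_\mu(i)\}$ be the set of prices at which transfer is optimal at score $i$.

**Assumption 3.2.** *Each $\mathcal I_i$ is either empty or an interval $[0,\nu_i]$.*

We call $\nu_i$ the *robust index* of score $i$, with $\nu_i=0$ if $\mathcal I_i$ is empty. It can be found by bisection on $\mu$ in (3.1). We set $\nu_{CR}=\bar\mu$ and $\nu_{RL}=\nu_D=0$.

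**Proposition 3.3.** *Assumption 3.2 holds under either of the following conditions.*

1. *$b_i\ge T_ib$ for all $i\in[n]$ and $T\in\mathcal U$.*
2. *$g_i\ge h_i+T_ig$ for all $i\in[n]$ and $T\in\mathcal U$.*

The first condition says that waiting does not lengthen the expected ICU stay. It covers the constraint of Grand-Clément et al. (2020). The second says that waiting would not be better than transferring if beds were free. It puts no restriction on $b$, so a crash may use far more bed time than a proactive transfer.

*Proof.* 1. Write
$$
Q_\mu(i)+\mu b_i=h_i+\min_{T\in\mathcal U}\{T_i(V_\mu+\mu b)+\mu(b_i-T_ib)\}.
$$
Value iteration started from $g-\mu b$ therefore preserves the property that $V_\mu+\mu b$ is non-decreasing in $\mu$. In the limit, $Q_\mu(i)+\mu b_i$ is non-decreasing, which gives the claim.

2. Fix $T\in\mathcal U$, and let $\mathcal I_i^T$ be the corresponding set of prices. The vector $g$ solves the Bellman equation at price $0$, so $0\in\mathcal I_i^T$. The function $\mu\mapsto Q^T_\mu(i)$ is a maximum of affine functions, so $\mathcal I_i^T$ is an interval. By Lemma 3.1, $\mathcal I_i=\bigcup_{T\in\mathcal U}\mathcal I^T_i$. Hence $\mathcal I_i$ is an interval containing $0$, and it is closed by continuity. ∎

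**The index policy $\pi^{\sf ind}$.** Fix an order of the states by decreasing index, and call a state *urgent* if its index is $\bar\mu$. In each period:

1. Admit all patients in urgent states, even if this exceeds the budget.
2. Spend any remaining budget on patients with $0<\nu_i<\bar\mu$, in the fixed order. The last such patient is admitted with the probability that exhausts the budget.
3. Do not transfer patients with index $0$.

If the robust single-patient policy is of threshold type at every price, then $\nu_i$ is non-decreasing in $i$, and $\pi^{\sf ind}$ can admit the sickest patients first.

### 3.3 Worst-case matrices.

Define, for $c\ge0$,
$$
A(\mu)=\sum_{i\in\mathbb S}a_iV_\mu(i),\qquad \Phi(c)=\min_{0\le\mu\le\bar\mu}\{\mu c+A(\mu)\}. \tag{3.2}
$$
The function $\Phi$ is concave with slopes in $[0,\bar\mu]$. The number $\Phi(0)=A(\bar\mu)$ is the max-min value of a hospital with no budget. Although (3.2) is not a convex problem, it reduces to a finite one.

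**Proposition 3.4.** *Under Assumption 3.2, the minimum in (3.2) is attained in $\mathcal M=\{0,\bar\mu,\nu_1,\dots,\nu_n\}$. In particular, $\Phi$ is piecewise affine with at most $n+1$ breakpoints.*

*Proof.* Let $\mu'<\mu''$ be consecutive points of $\mathcal M$, and let $P=\{i\in[n]\mid\nu_i\ge\mu''\}$. For $\mu\in(\mu',\mu'')$, we have $V_\mu(i)=g_i-\mu b_i$ on $P$ and $V_\mu(i)=Q_\mu(i)$ on $[n]\setminus P$. As in Lemma 3.1, $V_\mu$ is then the minimum over $T\in\mathcal U$ of the value of the policy that transfers exactly on $P$. For each $T$, this value is affine in $\mu$. So $\mu c+A(\mu)$ is concave on $[\mu',\mu'']$ and is minimized at an endpoint. ∎

## 4 Robustness analysis of the hospital.

### 4.1 Theoretical guarantees.

Assume $m\ge b_{\max}$. Let $K=\lfloor m/b_{\max}\rfloor$, and let $\Gamma$ have the gamma distribution with shape $K$ and mean $m$.

**Theorem 4.1.** *Under Assumption 3.2, for every $H\ge1$,*
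$$
\mathbb E[\Phi(\Gamma)]\;\le\;\inf_{T\in\mathcal U}J_H(\pi^{\sf ind},T)\;\le\;\inf_{T\in\mathcal U}\sup_\pi J_H(\pi,T)\;\le\;\Phi(m)+\frac{\bar\mu\,b_{\max}|a|}{\theta H}.
$$
*The last inequality is attained by taking $T=T^{\mu^*}$, where $\mu^*\in\mathcal M$ minimizes (3.2) for $c=m$.*

The max-min value $\sup_\pi\inf_T J_H(\pi,T)$ lies between the two middle terms. In the third term, the policy is chosen with knowledge of $T$. The next corollary, proved in Appendix A, shows how close the outer terms are. Let
$$\gamma_K=1-\frac{e^{-K}K^K}{K!}\;\ge\;\max\Big\{1-\frac1e,\;1-\frac1{\sqrt{2\pi K}}\Big\}.$$

**Corollary 4.2.** *Under Assumption 3.2, the following hold for all $T\in\mathcal U$ and $H\ge 1$.*

1. *$J_H(\pi^{\sf ind},T)-\Phi(0)\ge\gamma_K\,(\Phi(m)-\Phi(0))$. In particular, $J_H(\pi^{\sf ind},T)\ge\Phi(m)-\bar\mu m/\sqrt{2\pi K}$.*
2. *If $\Phi$ is affine on $[(1-\delta)m,(1+\delta)m]$ for some $\delta\in(0,1)$, then*
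$$J_H(\pi^{\sf ind},T)\ge\Phi(m)-\bar\mu m\sqrt{2/K}\;e^{-K\delta^2/8}.$$

If the arrival rates and the budget are multiplied by $N$, then $\Phi$ becomes $c\mapsto N\Phi(c/N)$. So the long-run max-min gap of $\pi^{\sf ind}$ is always $O(\sqrt N)$. By Proposition 3.4, it is exponentially small in $N$ for all but at most $n+1$ values of $m$.

Here is the intuition for Theorem 4.1. Suppose a large hospital settles into a steady state in which the budget runs out at some index $\mu$. The ranking then acts as an optimal robust policy for the price $\mu$ and uses exactly $m$ bed-periods. It thus earns at least $A(\mu)+\mu m\ge\Phi(m)$. The cutoff $\mu$ depends on $T$, but the competition among patients finds it without any estimation. In a finite hospital the cutoff fluctuates and is correlated with the patients' histories, so the proof takes a different route.

### 4.2 Proof of Theorem 4.1.

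The middle inequality is immediate.

**Upper bound.** Let $\mu=\mu^*$ and $T=T^\mu$, and take any policy. Given the history, the future of a patient depends only on that patient's state. By Lemma 3.1, the expected reward of a patient who arrives in state $i$, net of $\mu$ times the bed time, is at most $V_\mu(i)$. Therefore
$$\mathbb E\Big[\text{total reward}-\mu\sum_tW_t\Big]\le HA(\mu).$$
For $t\le H$, we use $\bar\mu(W_t-m)^+\ge\mu(W_t-m)$. This gives
$$HJ_H(\pi,T)\le H\Phi(m)+\mu\sum_{t>H}\mathbb E[W_t].$$
The expected number of patients present in period $H+1$ is at most $|a|\sum_{k\ge1}(1-\theta)^{k-1}=|a|/\theta$, and each is admitted at most once. The upper bound follows.

**Lower bound.** Fix $T\in\mathcal U$. Give each arriving patient the whole path $\omega=(X_0,\dots,X_L)$ that the patient would follow without a proactive transfer. Here $X_L$ is the first exit state, and the path is revealed one step per period. Let $\lambda(\omega)=a_{X_0}\prod_{k<L}T_{X_kX_{k+1}}$. The numbers of patients with path $\omega$ arriving in period $t$ are independent $\mathrm{Poi}(\lambda(\omega))$ variables. We consider only paths with $\lambda(\omega)>0$, and write $\langle f\rangle=\sum_\omega\lambda(\omega)f(\omega)$.

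For a stopping time $\sigma\le L$ of the path and a level $s\in[0,\bar\mu]$, define
$$
R(\sigma)=\sum_{k<\sigma}h_{X_k}+g_{X_\sigma}-\nu_{X_\sigma}b_{X_\sigma},\qquad
M_s(\sigma)=\Big\langle\sum_{k\le\sigma}b_{X_k}\mathbf 1\{\nu_{X_k}>s\}\Big\rangle .
$$
Thus $R(\sigma)$ is the reward of a patient who pays for the bed at a price equal to the index. The quantity $M_s(\sigma)$ counts the visits above level $s$, weighted by bed time. All these sums converge, because $L$ has a geometric tail. Call $\sigma$ *consistent* if it never continues from an urgent state and never stops at a ward score of index $0$.

The first lemma concerns one patient and contains all the robustness.

**Lemma 4.3.** *For every consistent $\sigma$ and every $c\ge0$,*
$$\langle R(\sigma)\rangle\ge\Phi(c)-\int_0^{\bar\mu}\min\{c,M_s(\sigma)\}\,ds .$$

*Proof.* Fix $\mu\in[0,\bar\mu]$ and let $\rho_i=b_i(\nu_i-\mu)^+$. We claim that
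$$V_\mu(i)\le\rho_i+h_i+T_iV_\mu\quad\text{if } i\in[n]\text{ and }\nu_i<\bar\mu, \tag{4.1}$$
$$V_\mu(i)\le\rho_i+g_i-\nu_ib_i\quad\text{if }\nu_i>0\text{ or } i\text{ is an exit state.}\tag{4.2}$$

For (4.1), note that $V_\mu(i)=Q_\mu(i)$ when $\mu\ge\nu_i$, by continuity at $\nu_i$. When $\mu<\nu_i$,
$$V_\mu(i)=g_i-\mu b_i=\rho_i+V_{\nu_i}(i)=\rho_i+Q_{\nu_i}(i)\le\rho_i+Q_\mu(i).$$
In both cases we conclude with $Q_\mu(i)\le h_i+T_iV_\mu$.

Inequality (4.2) is an equality for exit states and for $\mu\le\nu_i$. For $\mu>\nu_i>0$, it follows from $V_\mu(i)\le V_{\nu_i}(i)=g_i-\nu_ib_i$.

Since $\sigma$ is consistent, (4.1) applies at each time $k<\sigma$ and (4.2) applies at time $\sigma$. Optional stopping gives
$$
A(\mu)\le\langle R(\sigma)\rangle+\Big\langle\sum_{k\le\sigma}\rho_{X_k}\Big\rangle=\langle R(\sigma)\rangle+\int_\mu^{\bar\mu}M_s(\sigma)\,ds .
$$
The map $s\mapsto M_s(\sigma)$ is non-increasing and vanishes at $\bar\mu$. Choose $\mu=\inf\{s\mid M_s(\sigma)\le c\}$. Then
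$$\mu c+\int_\mu^{\bar\mu}M_s(\sigma)\,ds=\int_0^{\bar\mu}\min\{c,M_s(\sigma)\}\,ds,$$
and $A(\mu)\ge\Phi(c)-\mu c$ completes the proof. ∎

We now describe how $\pi^{\sf ind}$ treats a typical patient. The *age* of a patient is the number of periods since arrival. Define $p_k(\omega)$ so that $H\lambda(\omega)p_k(\omega)$ is the expected number of patients with path $\omega$ who leave the ward at age at most $k$. Thus $0=p_{-1}\le p_0\le\dots\le p_L=1$.

Given the history of the hospital up to the period in which a patient has age $k$, the law of the rest of that patient's path depends only on $X_0,\dots,X_k$. Hence $p_k(\omega)$ depends only on $X_0,\dots,X_k$. For $u\in(0,1)$, it follows that
$$\sigma_u=\min\{k\mid p_k\ge u\}$$
is a stopping time. It is consistent, because $p_k=1$ at an urgent state and $p_k=p_{k-1}$ at a ward score of index $0$. The set $\{u\mid\sigma_u=k\}$ has length $p_k-p_{k-1}$. So averaging over $u$ reproduces the expected number of patients with each path and each age of departure.

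Let $Z_t(s)$ be the sum of $b_{i(q)}$ over the patients with index above $s$ who are present in period $t$, before admissions. Let $c(u)$ be the $(1-u)$-quantile of $\Gamma$. It is non-increasing in $u$, and it has the law of $\Gamma$ when $u$ is uniform.

**Lemma 4.4.** *For every $s\in[0,\bar\mu)$,*
$$\frac1H\sum_{t\ge1}\mathbb E\min\{m,Z_t(s)\}\ge\int_0^1\min\{c(u),M_s(\sigma_u)\}\,du .$$

*Proof.* The variables $Z_t(s)$ are not Poisson, because they depend on earlier admissions. We compare them with a Poisson count of suitably marked visits.

*Step 1: marking.* A *visit* is a pair $v=(\omega,k)$ with $\nu_{X_k}>s$. Give it mass $\eta(v)=\lambda(\omega)b_{X_k}$, and let $p(v)=p_{k-1}(\omega)$. Since $k\le\sigma_u$ if and only if $p_{k-1}<u$, we have
$$M(u):=M_s(\sigma_u)=\eta\{v\mid p(v)<u\},$$
which is non-decreasing in $u$. Let $\Lambda=\sup_u\min\{c(u),M(u)\}$. We may assume $\Lambda>0$. As $c$ is non-increasing and $M$ is non-decreasing,
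$$\min\{c(u),M(u)\}\le\Lambda\le\max\{c(u),M(u)\}\quad\text{for all }u.\tag{4.3}$$

We mark a mass $\Lambda$ of visits, starting with the smallest values of $p$. Precisely, choose $u_0\in[0,1]$ with $\eta\{p<u_0\}\le\Lambda\le\eta\{p\le u_0\}$. Let $\xi(v)$ equal $1$ if $p(v)<u_0$ and $0$ if $p(v)>u_0$. On $\{p=u_0\}$, let it be a constant in $[0,1]$ such that $\sum_v\xi(v)\eta(v)=\Lambda$. The marked mass with $p<u$ is then $\min\{\Lambda,M(u)\}$, so
$$\sum_v\xi(v)\eta(v)p(v)=\int_0^1(\Lambda-M(u))^+du.\tag{4.4}$$

*Step 2: comparison.* Consider every patient who arrives in some period $t-k$ with a path $\omega$ such that $(\omega,k)$ is a visit, whether or not this patient has already been transferred. Let $F_t$ be the sum of $\xi(\omega,k)b_{X_k}$ over these patients. Let $G_t$ be the part of this sum that comes from patients who left before period $t$.

The other patients are present and have index above $s$, so $Z_t(s)\ge F_t-G_t$. Therefore
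$$\min\{m,Z_t(s)\}\ge\min\{m,F_t\}-G_t .$$
By the definition of $p$, the sum $\sum_t\mathbb E[G_t]$ equals $H$ times (4.4).

*Step 3: the Poisson count.* Let $\beta=m/K\ge b_{\max}$. For fixed $t$, $F_t$ is a linear combination of independent Poisson variables with coefficients in $[0,\beta]$. Its mean $\Lambda_t$ satisfies $\Lambda_t\le\Lambda$ and $\sum_t\Lambda_t=H\Lambda$.

Replace each contribution $x$ independently by $\beta$ with probability $x/\beta$, and by $0$ otherwise. This preserves the conditional mean and produces $\beta\,\mathrm{Poi}(\Lambda_t/\beta)$. By Jensen's inequality, $\mathbb E\min\{m,F_t\}\ge\varphi(\Lambda_t)$, where
$$\varphi(x)=\mathbb E\min\{m,\beta\,\mathrm{Poi}(x/\beta)\}=\mathbb E\min\{x,\Gamma\}.\tag{4.5}$$
The two expressions in (4.5) agree because both vanish at $0$ and have derivative $\mathbb P(\mathrm{Poi}(x/\beta)\le K-1)=\mathbb P(\Gamma>x)$. Since $\varphi$ is concave and $\varphi(0)=0$, we have $\varphi(\Lambda_t)\ge(\Lambda_t/\Lambda)\varphi(\Lambda)$. Hence $\sum_t\varphi(\Lambda_t)\ge H\varphi(\Lambda)$.

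Combining the three steps,
$$\frac1H\sum_t\mathbb E\min\{m,Z_t(s)\}\ge\int_0^1\big[\min\{c(u),\Lambda\}-(\Lambda-M(u))^+\big]du .$$
By (4.3), either $M(u)\le\Lambda\le c(u)$ or $c(u)\le\Lambda\le M(u)$. In both cases the integrand equals $\min\{c(u),M(u)\}$. ∎

We can now conclude. For $s\in[0,\bar\mu)$, the index policy satisfies
$$\sum_q\pi_q\,b_{i(q)}\mathbf 1\{\nu_{i(q)}>s\}-(W_t-m)^+=\min\{m,Z_t(s)\}.$$
Indeed, if the urgent patients alone exceed the budget, both sides equal $m$. Otherwise there is no overflow, and patients above level $s$ are served first. Integrating over $s$ shows that the index payments subtracted in $R$, less the overflow cost, equal $\int_0^{\bar\mu}\min\{m,Z_t(s)\}ds$ in expectation. Thus
$$
J_H(\pi^{\sf ind},T)=\int_0^1\langle R(\sigma_u)\rangle\,du+\int_0^{\bar\mu}\frac1H\sum_t\mathbb E\min\{m,Z_t(s)\}\,ds .
$$
Apply Lemma 4.3 to $\sigma_u$ with $c=c(u)$, and Lemma 4.4 at each level $s$. The two double integrals cancel, leaving $\int_0^1\Phi(c(u))du=\mathbb E[\Phi(\Gamma)]$. ∎

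**Remark 4.5 (Rectangular extension).** The product of the sets of rows of $\mathcal U$ is a factor matrix uncertainty set with the same equations (3.1). It has the same indices and the same $\Phi$. Its max-min value therefore differs from that of $\mathcal U$ by at most the distance between the outer terms in Theorem 4.1. This extends the equivalence of Grand-Clément, Si and Wang (2024) to a large hospital.

**Remark 4.6 (Heterogeneous patients).** The lower bound uses only two facts about the paths. They are independent across patients with a law that does not depend on the arrival time. Also, given a patient's past and current score $i$, the law of the next state is row $i$ of some matrix in $\mathcal U$. By convexity of $\mathcal U$, both hold if each patient draws a hidden matrix independently from a common distribution on $\mathcal U$.

**Remark 4.7 (Time-varying arrivals).** Suppose the arrival rates vary with $t$, have average $a$, and never exceed $\kappa a$. Then $\Lambda_t\le\kappa\Lambda$ in Step 3, so $\sum_t\varphi(\Lambda_t)\ge H\varphi(\kappa\Lambda)/\kappa$. With the quantiles of $\Gamma/\kappa$ in place of $c(u)$, the same proof gives the lower bound $\mathbb E[\Phi(\Gamma/\kappa)]$.

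### 4.3 Bed occupancy.

We now count occupied beds. A patient admitted from state $i$ needs a bed for a random number of periods, starting with the period of admission. This number has mean $b_i$ and finite variance, and is drawn independently at admission. For instance, it may be a rounded log-normal variable. Let $O_t$ be the number of admitted patients who need a bed in period $t$.

The hospital of size $N$ has arrival rates $Na$ and $NC$ beds, where $C>0$. Each patient-period without a bed costs $\bar\mu$. Let $J^{\sf bed}_{H,N}$ be the objective with $(W_t-m)^+$ replaced by $(O_t-NC)^+$. Policies may observe the occupancy and the remaining stays. We run $\pi^{\sf ind}$ with the budget $m=NC$, and keep $\Phi$ for the function defined by the rates $a$.

**Theorem 4.8.** *Under Assumption 3.2, there is a constant $B$ such that for every $H\ge1$,*
$$
\Phi(C)-\frac BH\le\liminf_{N\to\infty}\inf_{T\in\mathcal U}\frac{J^{\sf bed}_{H,N}(\pi^{\sf ind},T)}N\le\limsup_{N\to\infty}\inf_{T\in\mathcal U}\sup_\pi\frac{J^{\sf bed}_{H,N}(\pi,T)}N\le\Phi(C)+\frac BH .
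$$

The proof is in Appendix B. It shows that the fluid dynamics of the ward are monotone, so that the mix of admissions cannot keep oscillating. Occupancy then tracks the committed bed time. In particular, a large hospital can reach its max-min value with a policy that never looks at the number of free beds.

## 5 Examples.

In the first two examples, $h=0$, $g_D=-1$, all other rewards are $0$, $b_1=b_2=1$, $\bar\mu=2$, and no patient crashes.

**Example 5.1 (Single-patient policies are not enough).** A patient at score 2 dies unless transferred. For an unknown $q\in[0,1]$, a patient at score 1 moves to score 2 with probability $q/2$, dies with probability $(1-q)/4$, and otherwise recovers. Patients arrive at score 1 at rate $3N$. Then
$$V_\mu(2)=-\min\{\mu,1\},\qquad V_\mu(1)=-\min\big\{\mu,\max\{\tfrac14,\tfrac12\min\{\mu,1\}\}\big\}.$$
The second function is not convex. The indices are $\nu_1=1/4$ and $\nu_2=1$, and
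$$\Phi(m)=\min\{0,\ (m-3N)/4,\ m-3N/2\}.$$
The certifying matrix is $q=1$ for $m<N$ and $q=0$ for $N<m<3N$. So the worst case depends on the capacity.

Take $m=N$. By Corollary 4.2, the index policy loses at most $N/2+\sqrt N$ per period for every $q$. Now apply any single-patient policy to all patients independently, and let $p$ be its probability of transfer at score 1.

- If $q=0$, the loss is at least $3N(1-p)/4$.
- If $q=1$, deaths and admissions add up to $3N(1+p)/2$ per period on average. The total budget of periods $1,\dots,H+1$ is $N(H+1)$, so the loss is at least $N(1+3p)/2-N/H$.

The larger of $3(1-p)/4$ and $(1+3p)/2$ is at least $2/3$. Every such policy therefore loses at least $2N/3-N/H$ in the worst case.

**Example 5.2 (The nominal ranking is not enough).** Every patient leaves after one period, and $a_1=a_2=m=N$. Without transfer, a patient at score 1 dies with probability $\varepsilon<1$. At score 2, this probability lies in $[\varepsilon/2,1]$ and has nominal value $\varepsilon/2$. Both the nominal and the robust policy transfer at both scores when beds are free, but they rank the scores in opposite orders.

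When the uncertain probability is $1$, the nominal ranking saves at most $\varepsilon N+\sqrt N$ lives per period. The robust ranking saves at least $\gamma_NN$. Under a binding capacity, robustness changes the order of the patients, and lowering a threshold does not have the same effect.

The next two propositions, proved in Appendix C, show the limits of Theorem 4.1.

**Proposition 5.3.** *Let $b_i=1$ on $[n]$ and $b_{CR}=0$, and let $m\ge1$ be an integer.*

1. *If $\mathcal U=\{T\}$ and every patient leaves after one period, then $\sup_\pi J_H(\pi,T)=\mathbb E[\Phi(\Gamma)]$.*
2. *There are instances with $\Phi(0)=0$ in which the long-run reward of $\pi^{\sf ind}$, divided by that of an optimal policy, is arbitrarily close to $\gamma_m$.*

The proof of Theorem 4.1 uses the factor structure only through one property: for every vector $v$, some $T\in\mathcal U$ minimizes all the products $T_iv$ at once. This is the weak simultaneous solvability of Grand-Clément, Si and Wang (2024). It cannot be dropped.

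**Proposition 5.4.** *Let $\mathcal U$ be a compact set of transition matrices, with exit probabilities at least $\theta$, that lacks this property. Then there are rewards, bed times, an overflow cost and a constant $\delta>0$ such that Assumption 3.2 holds and the following is true. With arrival rate $N$ at each score and any budget, never transferring earns at least $N\delta/2$ more than $\pi^{\sf ind}$ under every $T\in\mathcal U$.*

## 6 Conclusions and Discussion.

The single-patient robust MDP determines the max-min value of a large hospital, provided that it is solved at every price of a bed. The prices at which its decisions change give both an asymptotically optimal ranking and a short list of matrices for stress tests.

These results have limits. They concern worst-case reward, and under a favorable matrix a policy that learns may do better. The matrix is fixed in time, which excludes shocks that make many patients deteriorate together. Theorem 4.1 needs a budget of at least one longest mean stay, and Theorem 4.8 is asymptotic, so we give no occupancy guarantee for a small ICU. Demand-driven discharges enter through a linear cost, and readmissions only through the lengths of stay. We have not evaluated the ranking on hospital data. A finite-size version of Theorem 4.8, which may require reserving beds, is a natural next step.

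## Appendix A. Proof of Corollary 4.2.

1. Since $\Phi$ is concave and non-decreasing,
$$\Phi(c)-\Phi(0)\ge\frac{\min\{c,m\}}m\,(\Phi(m)-\Phi(0)).$$
By (4.5), $\mathbb E\min\{\Gamma,m\}/m=\mathbb E\min\{K,\mathrm{Poi}(K)\}/K=\gamma_K$. Theorem 4.1 gives the first claim. The second follows from $\Phi(m)-\Phi(0)\le\bar\mu m$ and Stirling's bound.

2. Let $f$ be the affine function that agrees with $\Phi$ on the interval, so that $\mathbb E[f(\Gamma)]=\Phi(m)$. All slopes lie in $[0,\bar\mu]$, hence
$$f(c)-\Phi(c)\le\bar\mu\,|c-m|\,\mathbf 1\{|c-m|>\delta m\}.$$
Chernoff's bound for the gamma distribution gives
$$\mathbb P(|\Gamma-m|>\delta m)\le e^{-K(\delta-\ln(1+\delta))}+e^{-K(-\delta-\ln(1-\delta))}\le2e^{-K\delta^2/4}.$$
We conclude by the Cauchy–Schwarz inequality, since $\Gamma$ has variance $m^2/K$. ∎

## Appendix B. Proof of Theorem 4.8.

Draw for each patient independent potential stays $\tau_i$, $i\in\mathbb S$, and let $\tau^*=\max_i\tau_i$. Then $\mathbb E[(\tau^*)^2]<\infty$.

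**Bed time after period $H$.** Under any policy, a patient who arrives in period $H-j$ needs a bed for at most $(L+\tau^*-1-j)^+$ periods after $H$. The sum of this quantity over $j\ge0$ is at most $(L+\tau^*)^2/2$. Since $L$ is dominated by a geometric variable with parameter $\theta$, there is a constant $B_1$, independent of $\pi,T,H,N$, such that
$$\sum_{t>H}\mathbb E[O_t]\le NB_1.\tag{B.1}$$

**Upper bound.** Stays are drawn at admission, so $\mathbb E\sum_tO_t=\mathbb E\sum_tW_t$. The upper bound argument of Section 4.2 applies with $O_t$ in place of $W_t$. With (B.1), it gives
$$J^{\sf bed}_{H,N}(\pi,T^{\mu^*})\le N\Phi(C)+N\bar\mu B_1/H.$$

**Fluid dynamics.** Write $j\succ i$ if $j$ precedes $i$ in the order used by $\pi^{\sf ind}$. For $x\in\mathbb R_+^{\mathbb S}$, let $y_i(x)=0$ if $i$ is urgent, let $y_i(x)=x_i$ if $\nu_i=0$, and otherwise let
$$y_i(x)=\Big(x_i-\frac1{b_i}\Big(C-\sum_{j\succ i}b_jx_j\Big)^+\Big)^+ .$$
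If $Nx$ is the vector of patients present, then the policy leaves $Ny(x)$ in the ward, up to one patient. The map $y$ is Lipschitz and non-decreasing in every coordinate. Define
$$x_1=a,\qquad x_{t+1}(j)=a_j+\sum_{i\in[n]}y_i(x_t)T_{ij}\quad(j\in\mathbb S),\qquad z_t=x_t-y(x_t),$$
with $z_t=0$ for $t\le0$. Since $x_2\ge x_1$, induction shows that both $x_t$ and $y(x_t)$ are non-decreasing in $t$. Their total masses are at most $2|a|/\theta$. Consequently,
$$\sum_{t\le H}\|z_t-z_{t-1}\|_1\le4|a|/\theta.\tag{B.2}$$

Given the patients left in the ward, each count in the next period is a Poisson variable plus a sum of independent Bernoulli variables. Its expected conditional variance is $O(N)$, uniformly in $T$. Since $y$ is Lipschitz, induction on $t\le H$ shows that the vector of admissions in period $t$, divided by $N$, converges to $z_t$ in $L^1$, uniformly in $T\in\mathcal U$. Given the admissions, the stays are independent. So, in the same sense,
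$$
\frac{O_t}N\to o_t=\sum_{i\in\mathbb S}\sum_{k\ge0}\mathbb P(\tau_i>k)\,z_{t-k}(i),\qquad
\frac{W_t}N\to \bar w_t=\sum_{i\in\mathbb S}\sum_{k\ge0}\mathbb P(\tau_i>k)\,z_t(i).
$$
By (B.2),
$$\sum_{t\le H}|o_t-\bar w_t|\le\frac{4|a|}\theta\sum_{k\ge0}k\,\mathbb P(\tau^*>k)=:B_2<\infty .$$

**Lower bound.** For $t\le H$, we have $(O_t-NC)^+\le(W_t-NC)^++|O_t-W_t|$. For $t>H$, we use (B.1). Let $J_{H,N}$ be the objective of the budget model at size $N$. Then, uniformly in $T$,
$$\frac{J^{\sf bed}_{H,N}(\pi^{\sf ind},T)}N\ge\frac{J_{H,N}(\pi^{\sf ind},T)}N-\frac{\bar\mu(B_1+B_2)}H-o(1).$$
By Corollary 4.2, the first term on the right is at least $\Phi(C)-O(N^{-1/2})$. The theorem follows with $B=\bar\mu(B_1+B_2)$. ∎

## Appendix C. Proofs of Propositions 5.3 and 5.4.

*Proof of Proposition 5.3.* 1. A transfer at score $i$ gains $g_i-h_i-T_ig$, and the index is this gain truncated to $[0,\bar\mu]$. The periods do not interact, so serving the largest gains first, as $\pi^{\sf ind}$ does, is optimal. Let $a(s)=\sum_{i\in[n]}a_i\mathbf 1\{\nu_i>s\}$. Then $A(\mu)=\Phi(0)+\int_\mu^{\bar\mu}a(s)ds$, so
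$$\Phi(c)=\Phi(0)+\int_0^{\bar\mu}\min\{c,a(s)\}\,ds .$$
The optimal reward is $\Phi(0)+\int_0^{\bar\mu}\mathbb E\min\{m,\mathrm{Poi}(a(s))\}\,ds$. By (4.5), this equals $\mathbb E[\Phi(\Gamma)]$.

2. Let $\mathcal U$ contain one matrix on two scores. Take $h=0$, $g_1=1-2\varepsilon$, $g_2=1$, zero exit rewards and $\bar\mu=2$. Patients arrive at score 1 at rate $m$. They stay there with probability $1-\varepsilon$, move to score 2 with probability $\varepsilon(1-\varepsilon)$, and recover with probability $\varepsilon^2$. From score 2, they exit in the next period. Thus $\Phi(0)=0$.

Waiting at score 1 is worth at least $(1-\varepsilon)(1-\mu)^+>g_1-\mu$, so $\nu_1=0$ and $\nu_2=1$. The index policy transfers only at score 2, where the number of patients is Poisson with mean at most $m$. Its long-run reward is at most $\gamma_mm$.

Now split time into blocks of $d$ periods. Assign the first $md$ arrivals of each block to the $md$ slots of the next block, and transfer those who are still at score 1 when their slot comes. In the long run this earns at least $(1-2\varepsilon)(1-\varepsilon)^{2d}\gamma_{md}\,m$. Letting $\varepsilon\to0$ and then $d\to\infty$ makes this tend to $m$. Corollary 4.2 shows that the ratio is never below $\gamma_m$. ∎

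*Proof of Proposition 5.4.* Let $v\in\mathbb R^{n+3}$ be a vector with no simultaneous minimizer, and let $\Delta_i(T)=T_iv-\min_{T'\in\mathcal U}T_i'v\ge0$. By compactness, $\delta=\min_{T\in\mathcal U}\sum_i\Delta_i(T)>0$. Let $\varepsilon=\delta/(2n)$. For $i\in[n]$, set
$$h_i=v_i-\min_{T\in\mathcal U}T_iv,\qquad g_i=v_i+\varepsilon,\qquad b_i=1 .$$
Set $g_e=v_e$ on exit states, $b_{CR}=0$ and $\bar\mu=\theta\varepsilon$.

We have $h_i+\min_TT_ig\le v_i+(1-\theta)\varepsilon=g_i-\bar\mu$. Hence $V_0=g$, and $Q_\mu(i)\le Q_0(i)\le g_i-\mu$ for all $\mu\le\bar\mu$. Every score is urgent, so $\pi^{\sf ind}$ transfers every patient on arrival and earns at most $N(\sum_{i\in[n]}v_i+\delta/2)$.

On the other hand, $h_i+T_iv=v_i+\Delta_i(T)$. The value of never transferring from score $i$ is therefore $v_i$ plus the expected sum of $\Delta(T)$ along the path, which is at least $v_i+\Delta_i(T)$. This policy uses no bed time and earns at least $N(\sum_{i\in[n]}v_i+\delta)$. ∎
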